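# Bounding VC-Dimension for Sigmoidal Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the Karpinski–Macintyre bound: a feedforward network with $w$ weights, $m$ standard sigmoid nodes and polynomials of degree at most $d$ has VC-dimension at most $mw(mw-1)+O(mw\log(2mwd))$. Their general bound, in terms of the number of components of regular fibres, is also proved. In both cases the constants are at least as good as the original ones. Neither Warren's theorem nor Khovanskii's is invoked. The only tools are Sard's theorem, the inverse function theorem, and basic facts on ordinary differential equations. The argument extends to Pfaffian chains defined on the whole weight space.

## 1 Introduction

For background on neural architectures and VC-dimension see [AB99]. Macintyre and Sontag [MS93] showed that sigmoidal networks have finite VC-dimension, and Goldberg and Jerrum [GJ93] obtained explicit bounds in the semi-algebraic case. The polynomial bound for sigmoids was announced by Karpinski and Macintyre in [KM95], and their proof appeared in [KM97].

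That proof, like the textbook version in [AB99], rests on three pieces of work:

1. Warren's count [W68] of the regions cut out by hypersurfaces.
2. A critical point argument, which passes from components of a manifold to solutions of a square system.
3. Khovanskii's bound [K91] on the number of such solutions.

Lotz and Natarajan [LN26] have recently given a direct proof of the third. Its inductive step lifts the system to a higher dimension, makes it proper, and perturbs it to obtain a smooth compact curve. A Rolle argument is then applied around each circle of that curve.

Here one operation, Lemma 1, does the work of both the second and the third piece. We mark a point in each component and move the marked points along a flow until a Jacobian has dropped to a common small value. This supplies a polynomial equation, which can either lower the dimension or replace a transcendental equation. Since only the marked points are followed, we need no Morse function, no perturbation of the system, no classification of curves and no count of unbounded branches. The first piece is replaced by a short extremal argument.

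Several ingredients are borrowed. Trading an equation for a small level of a Jacobian, at the price of doubling degrees, is Khovanskii's idea. Jacobians of logarithms on a polyhedron, with denominators cleared, appear in Bihan and Sottile [BS07]. The extremal argument is known in real algebraic geometry ([BPR06, Ch. 13]; cf. [Z03, Prop. 2.23]). Lemma 2 is Bézout's inequality, proved by a classical dimension count (cf. [Wo96]). What I have not seen elsewhere is Lemma 1 in this form and its double use.

## 2 Formulation and Main Results

**2.1.** Logarithms written $\log$ are to base 2. Let $\ell,s\ge1$, and let $\tau_1,\dots,\tau_s$ be real functions of $(v,y)\in\mathbb R^k\times\mathbb R^\ell$ which are $C^\infty$ in $y$. Let $\Phi(v,y)$ be a Boolean combination of conditions $\tau_i>0$ and $\tau_i=0$. Write $\mathcal C_\Phi$ for the family of sets $\{v:\Phi(v,\beta)\}$, $\beta\in\mathbb R^\ell$.

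A *sample map* is a map $\Theta:\mathbb R^\ell\to\mathbb R^r$, with $1\le r\le\ell$, each coordinate of which has the form $\tau_i(\alpha,\cdot)$ for some $i$ and some $\alpha\in\mathbb R^k$.

**Theorem 1.** *Let $B\ge1$. Suppose that $\Theta^{-1}(c)$ has at most $B$ connected components whenever $c$ is a regular value of a sample map $\Theta$. Then*
$$\text{VC-Dim}(\mathcal C_\Phi)\le 2\log B+2\ell\log s+8\ell .$$

*Note:* Theorem 1 of [KM95] has the larger bound $2\log B+16\ell(\log s+1)$.

**2.2.** *Proof.* Let $\alpha_1,\dots,\alpha_V$ be shattered. We may assume $V\ge\ell$. List the $N=sV$ functions $\tau_i(\alpha_j,\cdot)$ as $f_1,\dots,f_N$. There are $2^V$ points $\beta$ at which the sign vectors $(\operatorname{sgn}f_i(\beta))_i\in\{-1,0,1\}^N$ are all different.

Choose $\varepsilon_1,\dots,\varepsilon_N>0$ with $2\varepsilon_i$ smaller than every nonzero $|f_i(\beta)|$. Consider the sets
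$$Z=\{y: f_i(y)=c_i\text{ for all }i\in I\},\qquad I\subseteq\{1,\dots,N\},\quad c_i\in\{\pm\varepsilon_i,\pm2\varepsilon_i\}.$$
By Sard's theorem we can arrange that every such $(c_i)_{i\in I}$ is a regular value of $(f_i)_{i\in I}$. Then $Z$ is empty if $|I|>\ell$, and has at most $B$ components otherwise.

For each $\beta$ put $C_\beta=\{y: f_i(y)\in J_i\text{ for all }i\}$, where $J_i$ is $[2\varepsilon_i,\infty)$, $[-\varepsilon_i,\varepsilon_i]$ or $(-\infty,-2\varepsilon_i]$ according as $f_i(\beta)$ is positive, zero or negative. These sets are closed, nonempty and pairwise disjoint.

*Each $C_\beta$ contains a whole component of some $Z$.* Call $i$ *tight* at $y$ if $f_i(y)$ is an endpoint of $J_i$. Take $y^*\in C_\beta$ whose set $I$ of tight indices is as large as possible, and let $Z=\{y:f_i(y)=f_i(y^*)\text{ for all }i\in I\}$. At any point of $Z\cap C_\beta$ the indices in $I$ are tight, so no others are. Hence the nonempty set $Z\cap C_\beta$ is open in $Z$ as well as closed, which proves the claim.

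Counting components gives
$$2^V\le B\sum_{r=0}^{\ell}\binom{4N}{r}\le B\Big(\frac{4esV}{\ell}\Big)^{\ell}.$$
Since $\log(4ex)\le x/2+4$ for $x>0$, we get $V\le\log B+\ell\log s+V/2+4\ell$. ∎

### Application to Neural Nets

**2.3.** A feedforward sigmoidal network $\mathcal A$, with input $v$ and weights $y$, computes
$$z_j=\sigma\big(P_j(v,y,z_1,\dots,z_{j-1})\big)\quad(1\le j\le m),\qquad \tau(v,y)=P(v,y,z_1,\dots,z_m),$$
and accepts when $\tau>0$. Here $\sigma(t)=1/(1+e^{-t})$, and $P$ and the $P_j$ are polynomials. The parameters, all positive integers, are:

i) $w$, the number of weights;

ii) $m$, the number of sigmoid nodes;

iii) $d$, a bound on the degrees of $P$ and the $P_j$.

The bound below increases with $m$, so it also holds if $m$ counts all computation nodes, including the output.

**Theorem 2.** *With $q=mw$,*
$$\text{VC-Dim}(\mathcal A)\le q(q-1)+2q\log(16qd)+2w\log(16d).$$

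*Note:* Since $16md\le(2md+1)^3$, this implies the bound in Theorem 2 of [KM95], namely
$$mw(mw-1)+6mw\log w+8mw\log(2md+1)+16w\log(2md+1).$$

**2.4.** We work in the open cube $Q=(0,1)^n$. Let $\lambda(t)=\ln\frac{t}{1-t}$ be the inverse of $\sigma$. A function $f$ on $Q$ has *type* $\delta$ if it is a polynomial of degree at most $\delta$ plus a real linear combination of $\lambda(x_1),\dots,\lambda(x_n)$. In that case each $x_j(1-x_j)\,\partial f/\partial x_j$ is a polynomial of degree at most $\delta+1$.

A point is *regular* for a map $F=(F_1,\dots,F_n)$ if $dF$ is invertible there.

**Lemma 1.** *Let $F_1,\dots,F_n$ have types $\delta_1,\dots,\delta_n$. Let $X\subset Q$ be a finite set of regular points of $F$, and fix an index $a$. There are a polynomial $g$ of degree at most $3n+\sum\delta_i$, a subset $X_0\subseteq X$ with $|X_0|\ge|X|/2$, and a map $p\mapsto p'$ from $X_0$ to $Q$, such that:*

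*(i) $p$ is joined to $p'$ by a path in $Q$ on which every $F_i$ with $i\ne a$ is constant;*

*(ii) $g$ has the same value at all the $p'$, and they are regular for the map obtained from $F$ by replacing $F_a$ with $g$;*

*(iii) if $F$ is constant on $X$, then $p\mapsto p'$ is injective.*

*Proof.* Put $\rho=\prod_j x_j(1-x_j)$ and
$$g=\pm\rho^2\det dF=\pm\rho\,\det\Big(x_j(1-x_j)\frac{\partial F_i}{\partial x_j}\Big).$$
This is a polynomial within the stated degree bound. It vanishes on the boundary of $Q$ and at no point of $X$. Choose the sign so that $X_0=\{p\in X:g(p)>0\}$ contains at least half of $X$.

On $U=\{x\in Q:g(x)>0\}$ consider the vector field $(dF)^{-1}u_a$, where $u_a$ is the $a$-th unit vector. Let $\gamma_p$ be its maximal forward trajectory from $p\in X_0$. Then
$$F(\gamma_p(t))=F(p)+t\,u_a. \tag{1}$$
For $\varepsilon>0$, the set $\{x\in Q:g(x)\ge\varepsilon\}$ is a compact subset of $U$. A trajectory that stayed in it would exist for all $t\ge0$, and by (1) $F_a$ would be unbounded on it. This is impossible, so $g\circ\gamma_p$ takes every value in $(0,g(p))$.

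By Sard's theorem there is an $\varepsilon>0$, smaller than every $g(p)$, which is a regular value of all the functions $g\circ\gamma_p$. Choose $p'=\gamma_p(t_p)$ with $g(p')=\varepsilon$.

Now (i) follows from (1). At $p'$ the common kernel of the $dF_i$, $i\ne a$, is spanned by $\dot\gamma_p(t_p)$, and $dg$ is nonzero on this vector. This gives (ii). For (iii), suppose two points of $X_0$ have the same image. By (1) they reach it at the same time, so they coincide by uniqueness of trajectories. ∎

**Lemma 2** (Bézout's inequality). *Let $F_1,\dots,F_n$ be real polynomials in $n$ variables, with $\deg F_i\le\delta_i$ and $\delta_i\ge1$. Then any fibre $F^{-1}(c)$ contains at most $\delta_1\cdots\delta_n$ regular points.*

*Proof.* Take $K$ such points and a linear form $\mu$ with distinct values at them. By the inverse function theorem, $\mu$ takes at least $K$ values on $F^{-1}(c')$ for every $c'$ near $c$.

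It follows that the products $F_1^{b_1}\cdots F_n^{b_n}\mu^j$, with $b_i\ge0$ and $0\le j<K$, are linearly independent. Indeed, suppose $\sum_{j<K}A_j(F)\mu^j=0$ with polynomials $A_j$. For each $c'$ near $c$, the polynomial $\sum_{j<K}A_j(c')t^j$ has $K$ roots. So every $A_j$ vanishes near $c$, and hence identically.

The number of $b\in\mathbb Z_{\ge0}^n$ with $\sum b_i\delta_i\le T$ is at least the volume $T^n/(n!\,\delta_1\cdots\delta_n)$ of the corresponding simplex. The products with these exponents have degree at most $T+K$. So for every positive integer $T$,
$$\frac{K\,T^n}{n!\,\delta_1\cdots\delta_n}\le\binom{T+K+n}{n}.$$
Let $T\to\infty$. ∎

**2.5.** *Proof of Theorem 2.* Let $c$ be a regular value of $\Theta=(\tau(\alpha_1,\cdot),\dots,\tau(\alpha_r,\cdot))$, where $r\le w$. Take $K$ points in different components of $\Theta^{-1}(c)$. We bound $K$.

An affine change of the weights, which preserves degrees, puts these points in $(0,1)^w$. For generic linear forms $L_1,\dots,L_{w-r}$ in $y$, all of them are regular for $(L,\Theta)$.

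Introduce a variable $z_{ij}$ for the value of node $j$ on input $\alpha_i$, and put $n=w+mr$. On the cube $Q$ with coordinates $(y,z)$ define
$$H_{ij}=\lambda(z_{ij})-P_j(\alpha_i,y,z_{i1},\dots,z_{i,j-1}),\qquad G_i=P(\alpha_i,y,z_{i1},\dots,z_{im}).$$
Let $F=(L,H,G)$, a list of $n$ functions of type $d$. The set $H=0$ is the graph of the node values as functions of $y$, and on it $G=\Theta(y)$. Lift the $K$ points to this graph. They are regular for $F$: since $\partial H/\partial z$ is triangular and invertible, $\ker dH$ is the tangent space of the graph, and $(dL,dG)$ is injective on that space.

Now apply Lemma 1 for $a=1,\dots,n-r$ in turn. Each time, replace $F_a$ by $g$ and the marked points by the points $p'$. By (i) and (ii), after every step the marked points are regular, and every coordinate of $F$ except the remaining $L$'s is constant on them.

No two marked points ever merge. During the first $w-r$ steps they move inside $\{H=0,\ G=c\}$, so their projections stay in different components of $\Theta^{-1}(c)$. After that no $L$ remains, so (iii) applies.

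We end with at least $K/2^{n-r}$ regular points in one fibre of a polynomial map. The number of steps is $n-r=w+(m-1)r\le q$. The quantity $3n+\sum\delta_i$ starts at $n(d+3)\le8qd$ and at most doubles at each step. So the final $F_a$ has degree at most $2^{a-1}\cdot8qd$ for $a\le n-r$, while the $G_i$ have degree at most $d$. Lemma 2 gives
$$K\le 2^{n-r}\,d^{\,r}\prod_{a=1}^{n-r}\big(2^{a-1}\cdot 8qd\big)\le 2^{q(q-1)/2}(16qd)^q\,d^{\,w}.$$
Apply Theorem 1 with this value of $B$, with $\ell=w$ and $s=1$. ∎

## 3 Generalization and Prospects

**3.1.** Pfaffian activation functions are also discussed in [KM95]. They can be handled by the same flow, once a substitute for (1) is supplied.

**Theorem 3.** *Let $m,w,d\ge1$. Suppose that for each input $\alpha$ there are $C^\infty$ functions $\varphi_1,\dots,\varphi_m$ on all of $\mathbb R^w$ such that:*

*(a) every first partial derivative of $\varphi_j$ is a polynomial of degree at most $d$ in $y,\varphi_1,\dots,\varphi_j$;*

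*(b) $\tau(\alpha,\cdot)$ is a polynomial of degree at most $d$ in $y,\varphi_1,\dots,\varphi_m$.*

*Then the family defined by $\tau>0$ satisfies the bound of Theorem 2.*

By the chain rule, this covers activation functions of one or several variables whose Pfaffian chains are defined everywhere. In that case $m$ is the total chain length over all nodes, and $d$ must bound the degrees after composition.

*Proof.* Follow 2.5, working in $\mathbb R^n$ instead of $Q$. Concatenate the chains of the $r$ inputs into $\varphi_1,\dots,\varphi_{mr}$. Put $H_j=z_j-\varphi_j(y)$, and list these in $F$ in *decreasing* order of $j$. Let the $G_i$ be the polynomials from (b), with $z_j$ in place of $\varphi_j$. We show that the conclusions of Lemma 1 hold at each step $a$.

Form a polynomial matrix $M$ from $dF$ by using (a) and writing $z_j$ for $\varphi_j$. The row of $H_j$ agrees with $dH_j$ wherever $H_1=\dots=H_j=0$. In particular $M=dF$ at the marked points. Choose a ball $|x|<R$ containing them. Use $g=\pm(R^2-|x|^2)\det M$, with the sign chosen as before, and the field $M^{-1}u_a$ on $U=\{|x|<R,\ g>0\}$. The degree estimates remain valid if each $H_j$ is assigned $\delta=d$.

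Let $\Gamma$ be the common zero set of the $H$'s listed after $F_a$. It is a closed submanifold, and on it all rows of $M$ except possibly the $a$-th are true differentials. So the field is tangent to $\Gamma$, and the $F_i$ with $i\ne a$ are constant on the trajectories of the marked points. If $F_a$ is one of the $L$'s, then (1) holds and the proof is unchanged.

Suppose instead that $F_a=H_j$. Along a trajectory, $H_j$ starts at $0$ and has derivative $1$ whenever it vanishes. Hence $H_j>0$ for $t>0$, and no trajectory meets a marked point at a positive time. By uniqueness, the trajectories are disjoint and none is periodic.

If a trajectory stayed in a compact set $\{x\in U:g\ge\varepsilon\}$, it would accumulate at some $x^*\in U\cap\Gamma$ as $t\to\infty$. Near $x^*$ the level set of $(F_i)_{i\ne a}$ is a single arc, on which the field is tangent and nonzero. The trajectory would therefore pass through $x^*$ at arbitrarily large times and be periodic, a contradiction. So $g\circ\gamma_p$ again takes every value in $(0,g(p))$, and the rest of the proof is as before. ∎

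**3.2.** The order of growth in Theorem 2 is not improved here. The term $q(q-1)$ comes entirely from the doubling of $3n+\sum\delta_i$ in 2.5. If the replacement polynomials could be kept to degree polynomial in $qd$, the same argument would give $O(q\log(2qd))$. I do not know whether this is possible. A general bound $O(w\log w)$ is ruled out by the networks of Koiran and Sontag [KS97], whose VC-dimension is $\Omega(w^2)$.
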